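# Capacity of the Energy Harvesting Diamond Channel with Many Weak Relays

Claude

*Autonomous unpublished manuscript*

**Abstract—**We study a Gaussian diamond channel whose source and $K$ relays run on harvested energy, with known arrivals and unlimited batteries and data buffers. We find its Shannon capacity, over all relaying schemes, as $K\to\infty$ with a fixed number $N$ of slots and first-hop SNRs of order $1/K$. If the relay energies grow without bound but more slowly than any power of $K$, the capacity is that of a single-user fading channel. Its gain in slot $i$ is the combined gain of the relays that have harvested by slot $\lceil (N+i)/2\rceil$. A similar formula holds for polynomially large relay energies. Our converse also shows that, with identical relays and about $\log K$ slots, the cut-set bound can exceed capacity by a factor of order $\log K/\log\log K$. Finally, for identical relays with a fixed first-hop SNR that have energy only in the last $1/\rho\le 1/2$ of the session, we show that $K^{2\rho-3+o(1)}$ is the threshold relay energy for attaining the broadcast cut.

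## I. INTRODUCTION

We study the diamond channel [1] with $K$ relays, when every transmitter is powered by harvested energy. A relay that has not yet harvested can listen but cannot transmit. It may store what it hears, but it must then deliver this in the fewer slots that remain. Our goal is to find how much can be delivered when no restriction is placed on what the relays do.

Offline power control is solved for a single link in [2], and for a fading link by directional water-filling in [3]. Two-hop networks are treated in [4]. Our starting point is the work of Gurakan and Ulukus [5], who optimize a two-relay diamond channel with data storage. Their relays decode, so their throughput is a lower bound on capacity. Without harvesting, amplify-and-forward is asymptotically optimal in certain large networks [6], and is within a factor 14 of the cut-set bound in every symmetric diamond [7]. General diamonds are known to within $O(\log K)$ bits [8]. Late energy arrivals create a bandwidth mismatch between the hops. Schemes for this case are given in [9], [10], where they are compared with the cut-set bound. Converses stronger than that bound are known when one hop consists of bit pipes [11]–[13]. We know of no earlier converse that is tight for the fully Gaussian network in the regime studied here.

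In this paper, we first determine the limiting capacity for many weak relays with large energies. The relays may have different gains and arrival sequences. Next, we show that no constant-factor guarantee of the kind in [7] survives energy harvesting. Finally, for identical relays with a fixed first-hop SNR that miss at least half of the session, we find the energy exponent needed to attain the broadcast cut.

Our scheme combines amplify-and-forward with the lattice computation of sums introduced by Nazer and Gastpar [14]. The main work is the converse. It charges entropy at each of $\log K$ scales, an idea that resembles the streaming lower bound of [15]. It then uses a transport inequality to exchange an observation for an independent copy, as in work on Cover's relay problem [16], [17].

## II. SYSTEM MODEL

There are $N$ slots of $n$ channel uses each. In each use, relay $k$ and the destination receive

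$$Y_k=\frac{a_k}{\sqrt K}X+Z_k,\qquad Y=\sum_{k=1}^K X_k+Z, \tag{1}$$

where $0\le a_k\le1$ and all noises are independent standard Gaussians. Second-hop gains are absorbed into the relay energies. The relays are full-duplex, and listening costs no energy. Each relay input is an arbitrary function of that relay's past observations.

At the start of slot $i$, the source harvests $nE_i$ and relay $k$ harvests $nE_{ki}$. All arrivals are known in advance. Writing $[i]$ for the first $i$ slots, energy causality requires

$$\|X^{[i]}\|^2\le n\sum_{j\le i}E_j,\qquad \|X_k^{[i]}\|^2\le n\sum_{j\le i}E_{kj},\qquad\forall i, \tag{2}$$

for every message and every received sequence. The capacity $C$ is the supremum of throughputs $\frac1n\log(\text{number of messages})$ achievable with vanishing average error probability as $n\to\infty$. This limit is taken before any limit in $K$. Logarithms are natural, $f(x)=\frac12\log(1+x)$, $E=\sum_iE_i$, and $\nu=Nn$.

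We assume that every relay harvests at least once, and call the first such slot its *wake-up slot* $t_k$. Define

$$p_i=\frac1K\sum_{k:\,t_k\le i}a_k^2,\qquad b_-=\min_kE_{kt_k},\qquad b_+=\max_k\sum_iE_{ki}. \tag{3}$$

Thus $p_i$ is the combined first-hop gain of the relays that are awake in slot $i$.

## III. CAPACITY AND OPTIMAL PROFILE

For $d\ge1$ and $0<t\le N$, let $q_d(t)=p_{\lceil N-(N-t)/d\rceil}$. Consider the single-user problem

$$T_d=\max_{P(\cdot)\ge0}\int_0^Nf\big(q_d(t)P(t)\big)\,dt\quad\text{s.t.}\quad\int_0^iP(t)\,dt\le\sum_{j\le i}E_j,\ \ \forall i. \tag{4}$$

We write $T_\infty$ for its value with the constant gain $p_N$. This is the broadcast cut, so $C\le T_\infty$.

**Lemma 1** *For fixed $N$ and $E$, $T_d$ is continuous in $d\in[1,\infty)$, uniformly in $p_1,\dots,p_N$.*

**Proof:** The gains $q_d$ and $q_{d'}$ differ on a set of measure at most $\mu=N^2|d-d'|$. By concavity, this set contributes at most $\mu f(E/\mu)$ to (4). ∎

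The following theorem is our main result.

**Theorem 1** *Fix $N$, $E_1,\dots,E_N$ and $\beta\ge0$. Let $K\to\infty$, with any gains and relay arrivals such that $b_-\to\infty$ and both $b_-$ and $b_+$ are $K^{\beta+o(1)}$. Then $C-T_{2+\beta}\to0$. In particular, for $\beta=0$,*

$$C=\max\Big\{\sum_{i=1}^Nf\big(p_{\lceil (N+i)/2\rceil}P_i\big):\ P_i\ge0,\ \sum_{j\le i}P_j\le\sum_{j\le i}E_j\ \ \forall i\Big\}+o(1). \tag{5}$$

In (5), a relay counts toward slot $i$ exactly when it wakes up by the midpoint between that slot and the deadline. The maximizer is the directional water-filling profile of [3],

$$P_i=\big(w_i-1/p_{\lceil (N+i)/2\rceil}\big)^+,$$

whose levels $w_i$ are non-decreasing and rise only when the source battery is empty.

In the same regime, the decoding strategy of [5] yields at most $E/(2K)$, because the strongest relay decodes everything. Slot-by-slot amplify-and-forward yields $T_1-o(1)$. The cut-set bound equals $T_\infty$ for large $K$: with independent inputs, every cut with a relay on the source side has value at least $f(b_-)$.

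For example, let $N=4$, $E_1=E=12$, $a_k=1$ and $t_k=4$. Then $T_1$, the limiting capacity $T_2$ and $T_\infty$ are $1.85$, $2.81$ and $4$ bits, respectively.

### A. Achievability

**Lemma 2** *Fix $N$, $e_1,\dots,e_N$ and a rational $d\ge2$. Let $E_i=se_i$, where either $s=1$, or $s=K$ and $q_d\equiv1$. Suppose that $\tau\to\infty$, $s\le\tau^{O(1)}$ and $b_-\ge\tau^{4d}s(sK)^{d-2}$. Then $C\ge T_d-o(1)$.*

**Proof:** Write $d=(m+m')/m$ with integers $m'\ge m$. There is a fixed $m\times m'$ matrix $\Theta$ such that

$$\|\Theta z\|\ge\|z\|^{-(d-2)}\quad\text{for all nonzero }z\in\mathbb Z^{m'}. \tag{6}$$

If $m'=m$, take the identity. Otherwise take a large multiple of $[I,\Theta_0]$, where $\Theta_0$ is badly approximable. This means that $\|v+\Theta_0u\|\ge c\|u\|^{-(m'-m)/m}$ for some $c>0$ and all integer vectors $v$ and $u\ne0$. Such matrices exist [18].

Counting backward from the deadline, divide the source symbols into frames of length $m+m'$ and the relay symbols into frames of length $m$. Relay frame $j$ carries source frame $j$, which is causal for $j\ge2$. Source time $t$ is thereby mapped to relay time $N-(N-t)/d$. By concavity, (4) has a maximizer that is constant on the intervals of a fixed finite partition, so $P(t)=O(s)$. Discard frame 1 and the boundedly many frames that cross a breakpoint.

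In a frame with gain $q$ and power $P$, let $X\sim\mathcal N(0,PI)$. Each relay that is awake during the relay frame writes $a_kY_k=(u_k',u_k'')\in\mathbb R^m\times\mathbb R^{m'}$. The destination will estimate

$$S=(S',S'')=K^{-1/2}\sum_{k\text{ awake}}a_kY_k=qX+\sqrt q\,G,$$

where $G$ is standard Gaussian. Relay $k$ rounds $\tau u_k''$ to an integer vector $z_k$, using independent unbiased random rounding. With $R=\tau^2\sqrt{sK}$, it sends

$$X_k=\tau u_k'/\sqrt K+\tau^2\sqrt s\,R^{d-2}\Theta z_k .$$

Put $z=\sum_kz_k$ and $\tilde S=\big(S'+Z/\tau,\ z/(\tau\sqrt K)\big)$. Each moment of $\tau(\tilde S-S)$ and of $\tilde S/\sqrt s$ is bounded uniformly in $K$.

By (6), the points $\tau^2\sqrt sR^{d-2}\Theta z$ with $\|z\|\le R/2$ are at least $\tau^2\sqrt s$ apart. The destination looks for such a point at less than half this distance from $Y$. From this point and the residual it forms an estimate $\hat S$ of $\tilde S$. If there is no such point, it sets $\hat S=0$.

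We always have $\|\hat S\|\le\tau\sqrt s$, and $\hat S=\tilde S$ whenever $\|\tilde S\|<\tau\sqrt s/2$. This condition fails with probability $O(\tau^{-j})$ for every fixed $j$. Hence $\mathbb E\|\hat S-S\|^2\to0$.

Let $v=P/(1+qP)$, which is bounded in both cases of the lemma. The estimate $vS$ of $X$ has mean squared error $v$ per coordinate, so $v\hat S$ has error at most $v(1+o(1))$. It follows that

$$I(X;\hat S)\ge(m+m')f(qP)-o(1).$$

Random coding over the frames now achieves $T_d-o(1)$.

The expected relay energy per frame is $O(\tau^{4d-2}s(sK)^{d-2})=o(b_-)$. Reduce the source power by an arbitrarily small factor, and silence any node that is about to violate (2). By the law of large numbers, silencing has vanishing probability as $n\to\infty$. Finally, fix a good realization of the codebook and the rounding randomness. ∎

### B. Converse

Fix a code. From now on $X,X_k,Y_k,Y\in\mathbb R^\nu$ denote whole blocks. Split the noises into independent parts,

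$$Z_k=(Z_k'+Z_k'')/\sqrt2,\qquad Z=\sum_k\tilde Z_k,$$

where $Z_k',Z_k''$ are standard Gaussian and $\tilde Z_k\sim\mathcal N(0,I/K)$. Let $W_k=a_kX/\sqrt K+Z_k'/\sqrt2$.

For $1\le i<N$, we examine the relays that are still asleep in slot $i$. They have at most $n_i=(N-i)n$ channel uses in which to transmit. For a set $A$ of relays, let $V_A^i\in\mathbb R^{n_i}$ be the restriction of

$$\sum_{k\in A}\big(1\{t_k>i\}X_k+\tilde Z_k\big)$$

to slots $i+1,\dots,N$. Define

$$U_A^i=|A|^{-1/2}\sum_{k\in A}1\{t_k>i\}a_kZ_k'',\qquad\phi_A^i=\mathbb E[U_A^i\mid V_A^i,W_A],\qquad J_A^i=\mathrm{Cov}(\phi_A^i\mid W_A).$$

The matrix $J_A^i\preceq I$ is a function of $(A,W_A)$ alone. Let $\Lambda_l^i(x)=\mathbb E[J_A^i\mid X=x]$, where $A$ is a uniformly random set of size $2^l$. This normalized Fisher information matrix records the input directions to which the sum is sensitive. We use the parameters

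$$\ell=\log K,\qquad\epsilon=e^{-\ell^{1/4}},\qquad\theta=\epsilon^6,\qquad L=\lfloor\log_2(\epsilon^{13}K)\rfloor .$$

Below, $c_0$ and $K_0$ are absolute constants, and $K\ge K_0$. The next two lemmas are proved in the Appendix. The first says that each sensitive direction costs about $\frac12\log K$ of entropy.

**Lemma 3** *For every $i$ and every codeword $x$, the number of eigenvalues of $\Lambda_L^i(x)$ above $\theta$ is at most*

$$(1+c_0\ell^{-1/2})\,\frac2\ell\Big[h\big(V^i_{\{1,\dots,K\}}\mid X=x\big)-\frac{n_i}2\log\frac{2\pi e}K\Big]. \tag{7}$$

A bound on the trace would not suffice here, because many weak directions can carry more information than a few strong ones. The second lemma turns the count into a linear Gaussian channel, whatever the codebook.

**Lemma 4** *Suppose that for every codeword $x$ and every $1\le i<N$, at most $r_i$ eigenvalues of $\Lambda_L^i(x)$ exceed $\theta$. Then there are side information $O$ and a matrix $F=F(O)$ with the following properties.*

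1. *$I(X;O)\le\nu f(6\epsilon E/N)$, and $\Sigma=\mathrm{Cov}(X\mid O)$ satisfies $\mathbb E\,\mathrm{tr}\,\Sigma\le\nu/(2\epsilon)$.*
2. *$0\preceq F\preceq p_NI$, and for each $i$ at most $r_i$ eigenvalues of $F$ exceed $p_i+4\epsilon$.*
3. *If $\sigma_j$ and $\lambda_j$ are the eigenvalues of $\Sigma$ and $F$ in increasing order, then*

$$I(X;Y)\le I(X;O)+\mathbb E\sum_{j=1}^\nu f(\sigma_j\lambda_j)+4\epsilon N\nu. \tag{8}$$

Together they give a bound that holds for all energies.

**Theorem 2** *For $K\ge K_0$, any $N$, any gains and any arrivals,*

$$C\le T_{\bar d}+5\epsilon(E+N^2),\qquad\bar d=(1+c_0\ell^{-1/2})\Big(2+\frac{\log(1+b_+)}{\ell}\Big).$$

**Proof:** Given $X=x$, the relay inputs are independent. The entropy in (7) is therefore at most $\frac{n_i}2\log\big(2\pi e(1+Kb_+)\big)$, and Lemma 4 applies with $r_i=\lfloor\bar dn_i\rfloor$.

For an index $j$, take $i=\lceil N-(N-j/n)/\bar d\rceil$. Either $i=N$ or $r_i\le\nu-j$. In both cases $\lambda_j\le q_{\bar d}(j/n)+4\epsilon$.

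The sum of the $in$ smallest eigenvalues of $\Sigma$ is at most the trace of its leading $in\times in$ block. By (2), this trace is at most $n(E_1+\dots+E_i)$. Hence the profile $P(t)=\sigma_{\lceil nt\rceil}$ is feasible in (4).

The gain $q_{\bar d}$ is constant on all but at most $N$ of the intervals $((j-1)/n,j/n]$. Using also $f(x+y)\le f(x)+y/2$, we get

$$\sum_jf(\sigma_j\lambda_j)\le nT_{\bar d}+2\epsilon nE+Nf(nE).$$

Since $I(X;O)\le3\epsilon nE$, the theorem follows from (8) and Fano's inequality. ∎

**Proof of Theorem 1:** We have $\bar d\to2+\beta$, so Theorem 2 and Lemma 1 give the upper bound. For the lower bound, use Lemma 2 with $s=1$. If $\beta=0$, take $d=2$ and $\tau=b_-^{1/8}$. If $\beta>0$, take $\tau=\log K$ and a rational $d\in[2,2+\beta)$, and then let $d$ increase to $2+\beta$. ∎

### C. Distance from the Cut-Set Bound

**Corollary 1** *Let $N=\lfloor\log_2K\rfloor$, $a_k=1$ and $E_i=1$. Let every relay harvest $E_{kN}=K$, and nothing earlier. Then the cut-set bound is $\frac12\log K-O(1)$, while $C\le(\frac32+o(1))\log\log K$.*

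**Proof:** The broadcast cut is $\frac N2\log2$. With independent Gaussian inputs, every other cut is at least $f(K)\ge\frac N2\log2$. In Theorem 2, $\bar d\to3$, $T_{\bar d}\le\bar df(N/\bar d)$, and the error term vanishes. ∎

We next let each relay have a fixed first-hop SNR, so that capacity can grow with $K$.

**Theorem 3** *Fix $N$ and let $E_i=Ke_i$, with fixed $e_i$ and $e_1>0$. Let $a_k=1$ and $t_k=t_0$ for all $k$, and suppose that $\rho=N/(N-t_0+1)\ge2$. Let $b_-$ and $b_+$ be $K^{\beta+o(1)}$ with $\beta\ge0$. As $K\to\infty$,*

$$T_\infty-C\to0\ \text{ if }\beta>2\rho-3,\qquad T_\infty-C\to\infty\ \text{ if }\beta<2\rho-3.$$

The multiple access cut only requires $\beta\ge\rho-2$. For instance, when the relays miss half of the session, that cut permits $\beta=0$, but the true threshold is $\beta=1$.

**Proof:** Here $q_\rho\equiv1$. The first claim is Lemma 2 with $d=\rho$, $s=K$ and $\tau$ a small power of $K$.

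For the second claim, let $3\gamma=2\rho-3-\beta>0$. Suppose that along a subsequence there are codes with throughput $T_\infty-O(1)=\frac N2\ell-O(1)$. Put $i=t_0-1$. Then $V=V^i_{\{1,\dots,K\}}$ is the part of $Y$ in slots $t_0,\dots,N$, and the rest of $Y$ is pure noise.

We have $h(V)\le\frac{n_i}2\log\big(2\pi e(1+K^2b_+)\big)$. By Fano's inequality, the nonnegative quantity

$$h(V\mid X=x)-\tfrac{n_i}2\log(2\pi e)$$

has mean at most $\frac{n_i\ell}2(2+\beta-\rho+o(1))$. By Markov's inequality, it is at most $\frac{n_i\ell}2(2+\beta-\rho+\gamma)$ for a fraction of the messages that is bounded away from zero. Keep only these messages. This preserves the asymptotic throughput and the vanishing error probability.

For large $K$, Lemma 3 now gives $r_i\le(\rho-\gamma)n_i=\nu-\gamma n_i$. Apply Lemma 4 with this $r_i$, and with $\nu$ for the other indices. Since $p_i=0$, at most $r_i$ of the $\lambda_j$ exceed $4\epsilon$, and none exceeds 1. By Jensen's inequality,

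$$\mathbb E\sum_jf(\sigma_j\lambda_j)\le\mathbb E\sum_jf(4\epsilon\sigma_j)+\frac{r_i}2\log\frac1\epsilon\le\nu f(2)+\frac{r_i}2\log\frac1\epsilon .$$

Thus (8) gives $\frac1nI(X;Y)\le\frac N2\ell-\frac\gamma2\ell^{1/4}+O(1)$, a contradiction. ∎

## IV. CONCLUSION

We found the limiting capacity of the energy harvesting diamond channel with many weak relays and large relay energies. It is the value of a single-user water-filling problem whose gains are set by the relay wake-up times. The same converse gives an unbounded multiplicative gap to the cut-set bound, and the sharp energy threshold of Theorem 3.

The error terms decay slowly, so these results do not settle the two-relay channel. For relay energies that stay bounded, we do not show that Theorem 2 is tight. The coefficient of $\log K$ below the threshold of Theorem 3 also remains open.

## V. APPENDIX: PROOFS OF LEMMAS 3 AND 4

We write $\mathcal W$ for the quadratic Wasserstein distance and $\|\xi\|_2^2=\mathbb E\|\xi\|^2$. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_1$. We use the following known facts.

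- **F1** [19], [20]. If $\mu_0$ is the standard Gaussian law, then $\mathcal W^2(\mu,\mu_0)\le2D(\mu\|\mu_0)\le\mathbb E_\mu\|\nabla\log(d\mu/d\mu_0)\|^2$.
- **F2** [21, Theorem 3.1]. For laws with finite second moments, $\mathcal W^2(\mu,\mu')\le4\sup_u\int u\,d(\mu-\mu')$, where $u$ ranges over functions with 1-Lipschitz gradient.
- **F3** (the spectrum of the Kneser graph [22]). If $A,A'$ are uniformly random disjoint $m$-subsets of a $K$-set, then $|\mathrm{Cov}(u(A),u(A'))|\le\frac m{K-m}\mathrm{Var}\,u(A)$.
- **F4** [23], [24]. For positive semidefinite matrices, $\|M^{1/2}-M'^{1/2}\|_F^2\le\|M-M'\|_1$. Also, $\det(I+MM')\le\prod_j(1+\lambda_j(M)\lambda_j(M'))$, with both spectra in increasing order.

### A. A Gaussian Approximation

Call a centered vector $\xi\in\mathbb R^r$ *subgaussian* if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\|v\|^2/2}$ for all $v$. The central limit theorems in [25], [26] require either many summands relative to the dimension or a Poincaré inequality. Neither is available to us, so we prove the crude estimate that we need.

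**Lemma 5** *If $\xi_1,\dots,\xi_B\in\mathbb R^r$ are independent and subgaussian, then $\Phi=B^{-1/2}\sum_j\xi_j$ satisfies $\mathcal W^2\big(\Phi,\mathcal N(0,\mathrm{Cov}\,\Phi)\big)\le20rB^{-1/7}$.*

**Proof:** The left side is at most $2r$, so we may assume $B\ge2^7$. Let $\xi$ be subgaussian with covariance $\Lambda$, and let $\xi'$ be an independent copy. Let $G,G'$ be independent standard Gaussians. For $\delta\le1/2$, bounding relative entropy by the Rényi divergence of order two gives

$$D(G+\delta\xi\,\|\,G)\le\log\mathbb Ee^{\delta^2\langle\xi,\xi'\rangle}\le\log\mathbb Ee^{\delta^2\langle\xi,G\rangle}\le\log\mathbb Ee^{\delta^4\|G\|^2/2}\le r\delta^4 .$$

By F1, there is a standard Gaussian $G^*$, coupled with $(G,\xi)$, such that $\|G+\delta\xi-G^*\|_2\le\sqrt{2r}\,\delta^2$. Take $G'$ independent of this triple.

Let $u$ have 1-Lipschitz gradient. Put $M=\mathbb E\nabla^2u(G)$ and $s=\delta^3$. We may realize $G+s\xi$, jointly with $\xi$, as $\delta^2(G+\delta\xi)+\sqrt{1-\delta^4}\,G'$. Replacing $G+\delta\xi$ by $G^*$ changes $\mathbb E\langle\xi,\nabla u(G+s\xi)\rangle$ by at most $\sqrt2r\delta^4$.

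The total variance of $\nabla u(G)$ is at most $r$. Its Hermite expansion therefore gives

$$\mathbb E_{G'}\nabla u\big(\delta^2G^*+\sqrt{1-\delta^4}\,G'\big)=\mathbb E\nabla u(G)+\delta^2MG^*+\eta,\qquad\|\eta\|_2\le\delta^4\sqrt r .$$

Moreover, $|\mathbb E\langle\xi,MG^*\rangle-\delta\,\mathrm{tr}(M\Lambda)|\le\sqrt2r\delta^2$. Adding the three errors,

$$\big|\mathbb E\langle\xi,\nabla u(G+s\xi)\rangle-s\,\mathrm{tr}(M\Lambda)\big|\le4rs^{4/3},\qquad0\le s\le1/8 .$$

Integrate over $s$, and apply the result both to $\xi$ and to a Gaussian $\bar\xi$ with the same covariance. This yields

$$|\mathbb Eu(G+s\xi)-\mathbb Eu(G+s\bar\xi)|\le4rs^{7/3}. \tag{9}$$

Now take $\sigma=B^{-1/14}$ and $s=1/(\sigma\sqrt B)=B^{-3/7}$. In $\mathbb Eu(\Phi+\sigma G)$, replace the summands by Gaussians one at a time. Applying (9) to the functions $u(y+\sigma\,\cdot)/\sigma^2$ bounds the total change by $4B\sigma^2rs^{7/3}=4rB^{-1/7}$. Adding and removing $\sigma G$ costs at most $\sigma^2r=rB^{-1/7}$ in total. F2 completes the proof. ∎

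### B. Proof of Lemma 3

Condition on $X=x$ throughout, and drop the superscript $i$. Given $W_A$, the vector $\phi_A$ is subgaussian by Jensen's inequality.

Suppose that $A$ is split into $m$ equal parts $A_j$. The parts are conditionally independent and $V_A=\sum_jV_{A_j}$. The tower property therefore gives

$$\phi_A=\mathbb E\Big[m^{-1/2}\sum_j\phi_{A_j}\ \Big|\ V_A,W_A\Big]. \tag{10}$$

In particular, $\Lambda_{l+1}\preceq\Lambda_l$.

Let $r\ge1$ be the number of eigenvalues of $\Lambda_L$ above $\theta$, and project every $\phi_A$ onto the corresponding eigenspace. The projected $r\times r$ matrices satisfy $\theta I\preceq\Lambda_l\preceq I$ for all $l\le L$.

Let $B=2^w$ be the least power of two with $6B^{-1/14}\le\epsilon^4$, so that $w=O(\ell^{1/4})$. Put $h_l=h(V_A\mid A,W_A)$ for a uniformly random set of size $2^l$. We bound $h_{l+1}-h_l$ from below for $w\le l<L$.

Draw a random set $A$ of size $2^{l+1}$. Split it at random into halves $A'$ and $A''$, and split each half at random into $B$ equal parts. Let $\omega$ consist of these sets and $W_A$. Let $\Phi'$ and $\Phi''$ be the normalized sums $B^{-1/2}\sum_j\phi_{A_j}$ over the parts of the two halves.

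The matrix $M=\mathrm{Cov}(\Phi'\mid\omega)$ is an average of $B$ matrices. Each has mean $\Lambda_{l-w}$ and squared Frobenius norm at most $r$, and they are independent given the sets. Applying F3 entrywise to the cross terms gives

$$\mathbb E\|M-\Lambda_{l-w}\|_F^2\le2r/B.$$

By F4, it follows that

$$\mathbb E\,\mathcal W^2\big(\mathcal N(0,M),\mathcal N(0,\Lambda_{l-w})\big)\le r\sqrt{2/B}.$$

Combine this with Lemma 5, applied given $\omega$. From $(\Phi',\omega)$ and fresh randomness we can then generate a standard Gaussian $G$, independent of $\omega$, such that

$$\|G-\Lambda_{l-w}^{-1/2}\Phi'\|_2\le6\sqrt{r/\theta}\,B^{-1/14}\le\epsilon\sqrt r. \tag{11}$$

Let $\Delta_l=\frac1r(\log\det\Lambda_{l-w}-\log\det\Lambda_{l+1})\ge0$. By (10), $\phi_A=\mathbb E[\Phi'+\Phi''\mid V_A,\omega]/\sqrt2$. The symmetry of the two halves and the arithmetic–geometric mean inequality give

$$\big\|\Lambda_{l-w}^{-1/2}\,\mathbb E[\Phi'\mid V_A,\omega]\big\|_2^2\ge\tfrac12\mathrm{tr}(\Lambda_{l-w}^{-1}\Lambda_{l+1})\ge\tfrac r2e^{-\Delta_l}.$$

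With (11), this implies $\|\mathbb E[G\mid V_A,\omega]\|_2^2\ge\frac r2(1-\Delta_l-4\epsilon)$. Thus $G$ can be estimated from $(V_A,\omega)$ with mean squared error at most $\frac r2(1+\Delta_l+4\epsilon)$.

Given $\omega$, the variables $G$, $V_{A'}$, $V_A$ form a Markov chain, and $V_A$ is the sum of the independent vectors $V_{A'}$ and $V_{A''}$. The Gaussian rate-distortion bound now gives

$$h_{l+1}-h_l=I(V_{A'};V_A\mid\omega)\ge I(G;V_A\mid\omega)\ge\tfrac r2(\log2-\Delta_l-4\epsilon).$$

Sum over $w\le l<L$. The $\Delta_l$ telescope to at most $(w+1)\log(1/\theta)=O(\ell^{1/2})$. Therefore

$$h_L-h_w\ge\tfrac r2\big(\ell-O(\ell^{1/2})\big).$$

Finally, $h_w\ge\frac{n_i}2\log(2\pi e/K)$ because of the noises $\tilde Z_k$. Also $h_L\le h(V_{\{1,\dots,K\}})$, since removing conditioning and adding independent summands cannot decrease entropy. This proves (7). ∎

### C. Proof of Lemma 4

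*Step 1: Learning the sensitive directions.* Draw $\lceil\theta^{-2}\rceil$ copies of $(A,W_A)$ with $|A|=2^L$, using the true codeword but fresh sets and noises. Let $\hat\Lambda^i$ be the average of the resulting matrices $J_A^i$. The copies are independent given $X$, so

$$\mathbb E\|\hat\Lambda^i-\Lambda_L^i(X)\|_F^2\le\theta^2\nu,\qquad\mathbb E\|\hat\Lambda^i-\Lambda_L^i(X)\|_1\le\theta\nu.$$

Let $\Pi_i$ project onto the top $\min(r_i,\nu)$ eigenvectors of $\hat\Lambda^i$, and write $\Pi_i^\perp=I-\Pi_i$. Comparing with the best projection of this rank for $\Lambda_L^i(X)$ gives

$$\mathbb E\,\mathrm{tr}\big(\Pi_i^\perp\Lambda_L^i(X)\big)\le3\theta\nu. \tag{12}$$

Let $\kappa$ be the power of two in $(\epsilon K/2,\epsilon K]$. Partition the relays at random into at most $2/\epsilon$ groups of size $\kappa$ and a remainder $A_0$ of size less than $\kappa$. Let $O_0$ consist of the samples and this partition. Let $O_1=\sqrt{2\epsilon}\,X+G$, with fresh standard Gaussian noise, and put $O=(O_0,O_1)$.

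The samples have total SNR gain at most $2\lceil\theta^{-2}\rceil2^L/K\le4\epsilon$. Given its random sets, $O$ is thus a Gaussian observation of $X$ with gain between $2\epsilon$ and $6\epsilon$. This proves property 1.

*Step 2: The directions that a group ignores.* Fix a group $A$. Let $V_A=\sum_{k\in A}(X_k+\tilde Z_k)$ and $\psi=\mathbb E[Z_A''\mid V_A,W_A]$. Define the stacking maps

$$Hx=(a_kx)_{k\in A},\qquad H_ix=(1\{t_k>i\}a_kx)_{k\in A}.$$

Given $W_A$, the vector $V_A$ is obtained from $V_A^i$ by adding terms independent of $(U_A^i,V_A^i)$. Hence

$$H_i^T\psi/\sqrt\kappa=\mathbb E[\phi_A^i\mid V_A,W_A].$$

The projection $\Pi_i$ is independent of the group and its noises given $X$, and $\kappa\ge2^L$. By Jensen's inequality, the monotonicity of $\Lambda_l^i$ and (12),

$$\mathbb E\|\Pi_i^\perp H_i^T\psi\|^2\le3\kappa\theta\nu.$$

Let $Q=\kappa^{-1}\sum_{i<N}H_i\Pi_i^\perp H_i^T$, and let $\Gamma$ project onto the eigenvectors of $Q$ with eigenvalues above $\epsilon^2$. Since $\Gamma\preceq Q/\epsilon^2$ and $\Gamma^\perp Q\Gamma^\perp\preceq\epsilon^2I$,

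$$\mathrm{rank}\,\Gamma\le N\nu,\qquad\mathbb E\|\Gamma\psi\|^2\le3\epsilon^4N\nu,\qquad\|\Gamma^\perp H_i\Pi_i^\perp\|_{\rm op}\le\epsilon\sqrt\kappa. \tag{13}$$

*Step 3: Replacing $V_A$ by $\Gamma^\perp Y_A$.* In this step, all information quantities are conditioned on $O_0$. Put

$$\zeta=\Gamma Z_A',\qquad R=\sqrt2\,\Gamma W_A=\sqrt{2/K}\,\Gamma HX+\zeta.$$

The density of $V_A$ given $(X,Z_A')$ is a Gaussian convolution in $Z_A'$. Differentiating it shows that its logarithmic gradient in $Z_A'$ is $\psi$. The second inequality in F1 therefore gives

$$I(\zeta;V_A\mid X)\le I(\zeta;V_A\mid X,\Gamma^\perp Z_A')\le\tfrac12\mathbb E\|\Gamma\psi\|^2 .$$

Apply the first inequality in F1 given $(X,V_A,O_0)$. It couples $\zeta$ with a vector $\zeta^*$ that is conditionally standard Gaussian on the range of $\Gamma$ and satisfies $\|\zeta^*-\zeta\|_2^2\le3\epsilon^4N\nu$. Then $R^*=R+\zeta^*-\zeta$ is a copy of $R$ whose noise is independent of $(X,V_A)$.

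Let $\Xi$ be any observation that is independent of the variables of this group given $(X,O_0)$. Let $G$ be a fresh standard Gaussian on the range of $\Gamma$. Then

$$\begin{aligned}I(X;R^*\mid V_A,\Xi)&\le I(X;R^*+\epsilon G\mid V_A,\Xi)+\tfrac12\epsilon^2N\nu\\&\le I(X;R\mid V_A,\Xi)+2\epsilon^2N\nu .\end{aligned}$$

The first line holds because adding $\epsilon G$ cannot lower the output entropy, and raises the noise entropy by at most $N\nu f(\epsilon^2)$. For the second line, reveal $R$ and $\zeta^*-\zeta+\epsilon G$ separately. The latter contributes at most $\|\zeta^*-\zeta\|_2^2/(2\epsilon^2)$.

The vector $V_A$ can be generated from $(\Gamma^\perp Y_A,R)$ and the independent noises $\Gamma Z_A''$ and $\tilde Z_A$. Moreover, the noises in $\Gamma^\perp Y_A$ and $R$ are independent. Consequently,

$$I(X;V_A,R^*,\Xi)\le I(X;\Gamma^\perp Y_A,R^*,\Xi)+2\epsilon^2N\nu, \tag{14}$$

where on each side $R^*$ denotes a copy of $R$ with independent noise.

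The precision matrix of $R^*$ is $\frac2KH^T\Gamma H\preceq2\epsilon I$. Thus $O_1$ is statistically equivalent to $R^*$ together with a further independent Gaussian observation, which we absorb into $\Xi$. Hence (14) holds with $O_1$ in place of $R^*$. The same $O_1$ can therefore be used for every group.

*Step 4: The resulting linear channel.* The output $Y$ can be generated from $Y_{A_0}$ and the group sums $V_A$. Replacing these sums one at a time gives

$$I(X;Y)\le I(X;O)+I\big(X;(\Gamma_A^\perp Y_A)_A,Y_{A_0}\mid O\big)+4\epsilon N\nu .$$

The middle term describes a linear Gaussian channel with precision matrix

$$F=\frac1K\Big(\sum_AH_A^T\Gamma_A^\perp H_A+\sum_{k\in A_0}a_k^2\,I\Big)\preceq p_NI .$$

That term is at most $\frac12\mathbb E\log\det(I+\Sigma F)$, so F4 gives (8).

Finally, let $x$ be a unit vector with $\Pi_ix=0$. Writing $H=(H-H_i)+H_i$ and using (13), we get for each group

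$$\|\Gamma^\perp Hx\|^2\le\sum_{k\in A:\,t_k\le i}a_k^2+3\epsilon\kappa .$$

Summing over the groups and using $|A_0|\le\epsilon K$ gives $x^TFx\le p_i+4\epsilon$. The kernel of $\Pi_i$ has codimension at most $r_i$, which proves property 2. ∎
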